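# Nearly Linear Evaluation Complexity for Weighted $L_1$–Approximation with Known Hyperplanes of Nondifferentiability

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the minimization, from exact function values, of an affine function plus a weighted sum of distances from $m$ hyperplanes of $\mathbb R^n$. The hyperplanes are known, while the affine function and the nonnegative weights are not. For normalized coefficients and a minimizer in the unit ball, we give a randomized method that finds an $\varepsilon$-minimizer with high probability using $O(n\log^{27}(nm/\varepsilon))$ evaluations. No nondegeneracy or rationality is assumed. For $m\ge 2n$ and $\varepsilon\le 1/(20n)$ this is optimal up to the logarithmic factor, and it improves on the known bounds of order $\min\{m,n^2\}$. Only evaluations are counted, not arithmetic operations.

**Keywords** Derivative-free methods · Nonsmooth optimization · Linear $L_1$–estimation · Evaluation complexity · Log-concave densities

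## 1 Introduction

Pattern search methods minimize a function by evaluating it at finitely many points around each iterate [1, 2]. On nonsmooth problems they can stall, because all the trial points may miss a narrow cone of descent directions.

Bogani, Gasparo and Papini [3] showed that knowledge of the set of nondifferentiability removes this difficulty for discrete $L_1$–approximation. Adapting an idea from linearly constrained optimization [4], they poll along the generators of the cones cut out by the nearby hyperplanes of nondifferentiability. They later treated piecewise smooth functions in the same spirit [5]. The convergence theorem of [3] gives no rate. Moreover, a single poll can be very expensive at a degenerate point: $l\ge n$ generic hyperplanes through one point produce $2\binom{l}{n-1}$ generators.

This leaves a quantitative question: how many evaluations does knowledge of the hyperplanes save? The method of [3] uses the hyperplanes to choose its directions and accesses the objective only through its values. We therefore consider the problem

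$$\min_{x\in\mathbb R^n} f(x):=c_0+c^Tx+\sum_{j=1}^m w_j\,|a_j^Tx-b_j|, \tag{1}$$

where $a_j$ and $b_j$ are known, while $c_0$, $c$ and the weights $w_j\ge0$ are unknown. This covers both objectives considered in [3]. If no three hyperplanes share an affine subspace of dimension $n-2$, it covers every convex function that is affine on the cells of the arrangement.

Three bounds are available for (1), after normalization. All the coefficients can be identified with $O(m+n)$ evaluations. Two-point methods use $O(n/\varepsilon^2)$ evaluations [6]. General methods for convex functions use about $n^2\log(1/\varepsilon)$ evaluations [7, 8]. Without structural information the exponent 2 cannot be improved: at accuracy of order $n^{-1/2}$, maxima of unknown linear functions require $\Omega(n^2/\log n)$ evaluations, for deterministic [9] and for randomized [10] methods. The closest subquadratic results that we know concern cuts and flows in graphs, in other oracle models [11–13].

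We prove that, for normalized coefficients and a minimizer in the unit ball, a randomized method solves (1) to accuracy $\varepsilon$ with

$$O\big(n\log^{27}(nm/\varepsilon)\big)$$

exact evaluations (Theorem 4.1). This holds for every arrangement of hyperplanes, however degenerate. Up to the logarithmic factor, solving the whole problem thus costs as much as computing one gradient by finite differences. We also show that $\Omega(n)$ evaluations are necessary when $m\ge 2n$ and $\varepsilon\le1/(20n)$.

Our polls have logarithmic size. They need not contain a descent direction, but they place points on both sides of each nearby hyperplane. A bisection between two poll points then samples one hyperplane according to its unknown weight. From this hyperplane and from subgradients at earlier iterates we build a random model of $f$, which is used to update a log-concave density. The old subgradients must be refreshed along the directions in which this density has widened. The key estimate is that, over $h$ iterations, there are only about $h$ such directions.

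Several ingredients come from earlier work. The update is the method of continuous exponential weights (see, e.g., [14]). Sampling the terms of an $L_1$ objective appears in [15], and correcting a stored gradient by a sample appears in [16]. Dyadic schedules for subgradient differences are used in [17], and delayed low-rank updates in [18]. The use of isoperimetry to control the variation of a covariance matrix follows [19].

Our method is not a pattern search in the sense of [1], since it uses the numerical values of $f$ and has no mesh. We work in exact real arithmetic and count only evaluations of $f$. We have not tried to optimize the exponent 27.

Section 2 states the assumptions and proves two lemmas on log-concave densities. Section 3 constructs the random model. The algorithm and its analysis are in Sect. 4. Section 5 treats linear constraints and the lower bound, and Sect. 6 lists open questions.

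We use the following notation: $\rho_j(x):=a_j^Tx-b_j$; $\Pi_j:=\{x:\rho_j(x)=0\}$; $\mathcal S:=\bigcup_j\Pi_j$; $\mathcal B$ is the Euclidean unit ball; $\|v\|_S:=(v^TSv)^{1/2}$; $\preceq$ is the semidefinite order; $r^+:=\max\{r,0\}$; $E_p$ is the mean under the density $p$; $\mathrm{KL}(q\|p):=E_q\log(q/p)$. The letter $C$ denotes absolute constants, which may change from line to line.

## 2 Background

We make two assumptions on (1).

**Assumption 2.1** The hyperplanes $\Pi_j$ are distinct, $\|a_j\|=1$ and $w_j\ge0$ for all $j$, and $\|c\|+\sum_jw_j\le1$.

**Assumption 2.2** $f$ has a global minimizer $x^*\in\mathcal B$. We write $f^*:=f(x^*)$.

These are normalizations. Known bounds $\|c\|+\sum_j w_j\le W$ and $\|x^*\|\le R$ are handled by rescaling, which replaces $\varepsilon$ by $\varepsilon/(WR)$. Under Assumption 2.1, $f$ is convex and 1-Lipschitz.

The following standard observation shows how general the form (1) is.

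**Proposition 2.1** *Suppose that no affine subspace of dimension $n-2$ lies in three of the hyperplanes. Then every convex function $f$ that is affine on each component of $\mathbb R^n\setminus\mathcal S$ has the form (1) with $w_j\ge0$. If $f$ is 1-Lipschitz, then $f/(2m+1)$ satisfies Assumption 2.1.*

*Proof* Across each facet of the arrangement contained in $\Pi_j$, the gradient jumps by $2wa_j$ for some $w\ge0$. Two adjacent facets in $\Pi_j$ are separated by exactly one other hyperplane $\Pi_i$. The four jumps around their common boundary sum to zero, and $a_i,a_j$ are linearly independent. Hence the two facets have the same $w$. By connectedness, $w$ has a constant value $w_j$ on $\Pi_j$, and $f-\sum_jw_j|\rho_j|$ is affine. If $f$ is 1-Lipschitz, then $w_j\le1$ and $\|c\|\le m+1$. □

Fix a vector $e$ with $a_j^Te\ne0$ for all $j$. Let $s_j(x)\in\{-1,1\}$ be the sign of $\rho_j(x+\theta e)$ for small $\theta>0$, and put

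$$g(x):=c+\sum_jw_js_j(x)a_j .$$

Since $s_j(x)\rho_j(x)=|\rho_j(x)|$, we have

$$f(y)=f(x)+g(x)^T(y-x)+\sum_jw_j\big(|\rho_j(y)|-s_j(x)\rho_j(y)\big). \tag{2}$$

From the hyperplanes we can compute a ball on which $f$ is affine with gradient $g(x)$. Therefore any number $v^Tg(x)$ is an exact difference quotient and costs two evaluations. Consequently, for a known symmetric matrix $B$, the vector $Bg(x)$ costs $2\operatorname{rank}B$ evaluations.

Marginals of log-concave densities are log-concave. We also need the following facts.

**Proposition 2.2**

(i) *If $X$ is a real log-concave random variable with mean 0 and variance at most 1, then $P(|X|>r)\le e^{1-r}$. If the variance equals 1, the density is at most 1, and hence $E|X|\ge1/4$.*

(ii) *If $z$ is a log-concave random vector in $\mathbb R^n$ with mean 0 and covariance $I$, then $\operatorname{Var}F(z)\le C\log(2n)\,E\|\nabla F(z)\|^2$ for every smooth $F$.*

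(iii) *If $\Sigma(r)$, $0\le r\le1$, is a smooth path of positive definite matrices and $\lambda_i$ are the eigenvalues of $\Sigma(0)^{-1}\Sigma(1)$, then*
$$\Big(\sum_i\log^2\lambda_i\Big)^{1/2}\le\int_0^1\|\Sigma^{-1/2}\dot\Sigma\,\Sigma^{-1/2}\|_F\,dr .$$

*Proof* See [20, Lemmas 5.5 and 5.7], [21] and [22, Sect. 6.1], respectively. □

The next lemma bounds the number of directions in which a density widens when it is reweighted.

**Lemma 2.1** *Let $L\ge\max\{2,\log(2n)\}$. Let $p$ be a log-concave density on $\mathcal B$, and let $\Phi$ be convex with $|\Phi|\le e^L$ on $\mathcal B$. Put*
$$\psi(r):=\log E_pe^{-r\Phi},\qquad \beta:=\tfrac12\psi(1)-\psi(\tfrac12).$$
*Let $\Sigma(r)$ be the covariance of the density proportional to $pe^{-r\Phi}$. Then $\Sigma(1)-(1+1/L)\Sigma(0)$ has at most $CL^3(1+\beta L)$ positive eigenvalues.*

*Proof* Fix $r\in[0,1]$. Let $x$ have density proportional to $pe^{-r\Phi}$, which is log-concave, and let $z:=\Sigma(r)^{-1/2}(x-Ex)$. Differentiation gives $\psi''(r)=\operatorname{Var}\Phi(x)$. It also gives, for symmetric $H$,

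$$\operatorname{tr}\big(H\Sigma^{-1/2}\dot\Sigma\,\Sigma^{-1/2}\big)=-\operatorname{Cov}\big(z^THz,\Phi(x)\big).$$

By Proposition 2.2(ii), $\operatorname{Var}(z^THz)\le CL\|H\|_F^2$. Hence

$$\|\Sigma^{-1/2}\dot\Sigma\,\Sigma^{-1/2}\|_F\le C\sqrt{L\psi''(r)} .$$

We have $\psi''\le e^{2L}$ and, since $\psi(0)=0$,

$$\int_0^1\min\{r,1-r\}\,\psi''(r)\,dr=2\beta .$$

Use the first bound within distance $e^{-L}$ of the endpoints, and the Cauchy–Schwarz inequality elsewhere. This yields $\int_0^1\sqrt{\psi''}\le2+2\sqrt{\beta L}$. By Proposition 2.2(iii), $\sum_i\log^2\lambda_i\le CL(1+\beta L)$. Each $\lambda_i>1+1/L$ contributes at least $1/(4L^2)$ to this sum. □

To bound $\beta$ we will compare $p$ with a contracted copy of itself.

**Lemma 2.2** *Let $\xi$ have a log-concave density $p$ on $\mathcal B$ with mean $\bar x$. Let $q$ be the density of $\bar x+\kappa(\xi-\bar x)$, where $0<\kappa\le1$. If $\Phi$ is continuous and depends on $x$ only through $h$ linear forms, then*
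$$-\log E_pe^{-\Phi}\le E_q\Phi+h\log(1/\kappa).$$

*Proof* By passing to marginals, we may assume that the dimension is $d\le h$. Jensen's inequality gives $-\log E_pe^{-\Phi}\le E_q\Phi+\mathrm{KL}(q\|p)$. By concavity of $\log p$,

$$\begin{aligned}\mathrm{KL}(q\|p)&=d\log(1/\kappa)+E\log p(\xi)-E\log p\big(\bar x+\kappa(\xi-\bar x)\big)\\&\le d\log(1/\kappa)+(1-\kappa)\big(E\log p(\xi)-\log p(\bar x)\big).\end{aligned}$$

The last term is nonpositive, again by Jensen's inequality. □

## 3 Poll Sets and Sampled Hyperplanes

We first show that a hyperplane can be sampled according to its weight with few evaluations. For $y,y'\in\mathbb R^n$, define

$$\mu_j(y,y'):=\min\{|\rho_j(y)|,|\rho_j(y')|\}\quad\text{if }\rho_j(y)\rho_j(y')<0,$$

and $\mu_j(y,y'):=0$ otherwise.

**Lemma 3.1** *Let $y,y'\notin\mathcal S$, and suppose that no point of the segment $[y,y']$ lies on two hyperplanes. Then*
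$$J:=\sum_jw_j\mu_j(y,y')=\frac{f(y)+f(y')}2-f\Big(\frac{y+y'}2\Big).$$
*Given $G>0$ with $G\ge J$, one can draw with $O(\log(2m))$ evaluations an index that equals $j\ge1$ with probability $w_j\mu_j(y,y')/G$, and equals 0 otherwise.*

*Proof* Let $\omega(r):=f(y+r(y'-y))$. The hyperplanes crossing the segment do so at known, distinct parameters $r_j\in(0,1)$. At $r_j$ the slope of $\omega$ increases by $\Delta_j:=2w_j(|\rho_j(y)|+|\rho_j(y')|)$, and

$$w_j\mu_j(y,y')=\tfrac12\min\{r_j,1-r_j\}\Delta_j .$$

Writing $\omega'$ for the right derivative, we have

$$\sum_{r_j\le r}r_j\Delta_j=\omega(0)-\omega(r)+r\omega'(r),\qquad \sum_{r_j>r}(1-r_j)\Delta_j=\omega(1)-\omega(r)-(1-r)\omega'(r).$$

Adding these identities at $r=1/2$ gives the formula for $J$.

Since the breakpoints are known, $\omega'(r)$ is an exact difference quotient. Each partial sum $\sum_{r_j\le r}w_j\mu_j(y,y')$ therefore costs $O(1)$ evaluations: use the first identity if $r\le1/2$, and $J$ together with the second otherwise. Draw $U$ uniformly from $(0,G)$. If $U>J$, return 0. Otherwise find by bisection the first breakpoint at which the partial sum reaches $U$. □

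We now fix the parameters. Given $0<\varepsilon\le1/2$, let

$$L:=\lceil C_0\log(4nm/\varepsilon)\rceil,\qquad\delta:=\varepsilon/L,\qquad\eta:=L^{-13},$$

and let $T=2^K$ be the power of two with $nL^{16}\le T<2nL^{16}$. The absolute constant $C_0$ is chosen large, and the constants $C$ do not depend on it. In particular, $L$ exceeds any prescribed absolute constant, and

$$K+1\le L,\qquad T/\delta\le e^L,\qquad mT\le e^{L/10}.$$

The basic task is to find a point with $f\le\gamma+\varepsilon$ for a given level $\gamma$. All the constructions below make sense for every $\gamma$. In the estimates of this section and in Lemmas 4.1–4.3 we assume $\gamma\ge f^*$.

At iteration $t$ we have a log-concave density $p_t$ on $\mathcal B$, with mean $x^t$ and covariance $\Sigma_t$. We put

$$S_t:=\Sigma_t+\delta^2I,\qquad g^t:=g(x^t),$$

so that $\delta^2I\preceq S_t\preceq2I$.

**Definition 3.1** The *poll* at iteration $t$ draws independent vectors $d_1,\dots,d_L$ from $N(0,L^{-2}S_t)$, and evaluates $f$ at $x^t$ and on $Y_t:=\{x^t+d_1,\dots,x^t+d_L\}$. Its *scale* $G_t$ is the least number $2^i\varepsilon$, with $i\ge0$ an integer, such that all these values are at most $\gamma+G_t$. The poll is *unsuccessful* if all these values exceed $\gamma+\varepsilon$. It is *regular* if

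$$L^{-1}\|a\|_{S_t}\le\max_ia^Td_i\le L^{-1/2}\|a\|_{S_t}\quad\text{for all }a\in\{\pm a_1,\dots,\pm a_m,\pm g^t\}. \tag{3}$$

For a nonzero $a$, (3) says that the maximum of $L$ independent standard normal variables lies in $[1,\sqrt L]$. Hence, conditionally on the past, a poll fails to be regular with probability at most

$$(2m+2)\big(0.842^L+Le^{-L/2}\big)\le\frac1{10T}. \tag{4}$$

Each poll point has a density conditionally on all earlier draws. Thus, almost surely, every pair of poll points satisfies the hypotheses of Lemma 3.1.

We associate with the poll the quantities

$$s_j^t:=s_j(x^t),\qquad\sigma_j^t:=\|a_j\|_{S_t},\qquad D_j^t(x):=|\rho_j(x)|-s_j^t\rho_j(x),$$

$$u_j^t:=\tfrac12\max_{y\in Y_t}D_j^t(y),\qquad V_t:=\sum_jw_ju_j^t .$$

Thus $u_j^t$ measures how far the poll reaches beyond $\Pi_j$. Note that

$$D_j^t(x^t+d)=2\big(-s_j^ta_j^Td-|\rho_j(x^t)|\big)^+. \tag{5}$$

Finally, $q_t$ denotes the density of $x^t+L^{-2}(\xi-x^t)$, where $\xi$ has density $p_t$.

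**Lemma 3.2** *If poll $t$ is regular and unsuccessful, then:*

(i) *$u_j^t\le\sigma_j^t/\sqrt L$, and $|\rho_j(x^t)|\le\sigma_j^t/\sqrt L$ whenever $u_j^t>0$.*

(ii) *$\|g^t\|_{S_t}\le LG_t$ and $G_t\le4\sqrt L\,\big(f(x^t)-\gamma+2V_t\big)$.*

(iii) *$G_t\le6$, so that $G_t$ belongs to a fixed set of at most $L$ numbers.*

(iv) *$E_{q_t}f\le\gamma+L^2G_t$.*

*Proof* We omit the superscript $t$ on $g,s_j,\sigma_j,u_j,D_j$. Item (i) follows from (3) and (5).

(ii) By convexity, $g^Td_i\le f(x^t+d_i)-f(x^t)\le G_t$. Then (3) gives the first bound.

Let $\Gamma:=f(x^t)-\gamma+2V_t$. By (2),

$$0<f(x^t+d_i)-\gamma\le\Gamma+g^Td_i .$$

Hence $-g^Td_i\le\Gamma$ for all $i$. Applying (3) to $-g$ and then to $g$ gives $\|g\|_{S_t}\le L\Gamma$ and $g^Td_i\le\sqrt L\,\Gamma$. All polled values of $f-\gamma$ are therefore at most $(1+\sqrt L)\Gamma$. Since they exceed $\varepsilon$, the scale $G_t$ is less than twice their maximum. The second bound follows.

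(iii) We have $f(x^t)-\gamma\le\|x^t-x^*\|\le2$. By (2), (3), item (i) and $S_t\preceq 2I$, we also have $f(x^t+d_i)-f(x^t)\le3\sqrt{2/L}\le1$. So $G_t\le6$.

(iv) By (3), $\max_i(-s_ja_j^Td_i)\ge\sigma_j/L$. Hence (5) gives

$$D_j(x)\le2u_j+2\big(|a_j^T(x-x^t)|-\sigma_j/L\big)^+ .$$

Under $q_t$ we have $a_j^T(x-x^t)=L^{-2}\sigma_jX$, with $X$ as in Proposition 2.2(i). The last term therefore has mean at most $2L^{-2}\sigma_je^{1-L}\le\varepsilon$. Since $q_t$ has mean $x^t$, (2) yields

$$E_{q_t}f\le f(x^t)+2V_t+\varepsilon .$$

By (3) and (ii), $|g^Td_i|\le\sqrt L\,G_t$. Thus

$$2V_t\le\sum_{i=1}^L\sum_jw_jD_j(x^t+d_i)=\sum_{i=1}^L\big(f(x^t+d_i)-f(x^t)-g^Td_i\big)\le L(1+\sqrt L)G_t .$$

Together with $f(x^t)\le\gamma+G_t$ and $\varepsilon\le G_t$, this proves (iv). □

We can now build the random model. Suppose that we are given iterations $\tau_0=t,\tau_1,\dots,\tau_K\le t$ and symmetric matrices $B_0,\dots,B_K$ such that

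$$G_{\tau_k}\le G_t,\qquad0\preceq B_k\preceq S_{\tau_k},\qquad S_t\preceq3M,\quad\text{where }M:=\sum_{k=0}^KB_k. \tag{6}$$

Let $\mathcal Y$ be the list obtained by concatenating $Y_{\tau_0},\dots,Y_{\tau_K}$. It has at most $L^2$ entries. Suppose also that $f>\gamma$ at the midpoint of every pair of entries. Then $J\le G_t$ for every pair.

Choose an ordered pair uniformly at random, and apply Lemma 3.1 with $G=G_t$. The resulting index equals $j\ge1$ with probability $w_j\mu_j/G_t$, where $\mu_j$ is the average of $\mu_j(y,y')$ over all ordered pairs. Define

$$v_j:=\sum_{k=0}^K\big(s_j^t-s_j^{\tau_k}\big)M^{-1}B_ka_j$$

and, for the sampled index $j$,

$$\varphi_t(x):=\frac1{G_t}\sum_{k=0}^K\big(M^{-1}B_kg^{\tau_k}\big)^T(x-x^t)+\frac1{\mu_j}\Big[v_j^T(x-x^t)+\frac{u_j^t}{\sigma_j^t}D_j^t(x)\Big]. \tag{7}$$

The second term is omitted when $j=0$. Once the vectors $B_kg^{\tau_k}$ are known, forming (7) requires no further evaluation. The function $\varphi_t$ is affine plus a nonnegative multiple of one $|\rho_j|$, and $\varphi_t(x^t)=0$. Let $\bar\varphi_t$ denote its average over the random index.

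**Theorem 3.1** *Suppose in addition that the polls $\tau_0,\dots,\tau_K$ are regular and unsuccessful. Then:*

(i) *For every outcome there are vectors $v,v'$ with $\|v\|_{S_t},\|v'\|_{S_t}\le L^6$ such that $|\varphi_t(x)|\le|v^T(x-x^t)|+|v'^T(x-x^t)|$ for all $x$.*

(ii) *$\bar\varphi_t(x)\le\big(f(x)-f(x^t)\big)/G_t$ for all $x$.*

(iii) *$E_{p_t}\bar\varphi_t\ge(V_t/8-\delta)/G_t$.*

*Proof* (i) For $I\subseteq\{0,\dots,K\}$ let $B_I:=\sum_{k\in I}B_k$. Since $0\preceq B_I\preceq M$, we have $B_IM^{-1}B_I\preceq B_I$. So (6) gives, for every vector $a$,

$$\|M^{-1}B_Ia\|_{S_t}^2\le3a^TB_IM^{-1}B_Ia\le3\sum_{k\in I}\|a\|^2_{S_{\tau_k}}. \tag{8}$$

By (8) and Lemma 3.2(ii), the gradient of the first term of (7) has $S_t$-norm at most $\sqrt3L^2$.

Fix $j$, and set

$$I^\pm:=\{k:s_j^{\tau_k}=\pm s_j^t\},\qquad\alpha^\pm:=\max_{k\in I^\pm}\sigma_j^{\tau_k}.$$

Note that $0\in I^+$. If $I^-$ is empty, then $v_j=0$. Otherwise $v_j$ has two expressions:

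$$\tfrac12s_j^tv_j=M^{-1}B_{I^-}a_j=a_j-M^{-1}B_{I^+}a_j .$$

Applying (8) to each of them gives

$$\|v_j\|_{S_t}\le6\sqrt L\,\min\{\alpha^+,\alpha^-\}.$$

On the other hand, by (3), $\mathcal Y$ contains a point with $s_j^t\rho_j\ge\alpha^+/L$ and a point with $s_j^t\rho_j\le-\alpha^-/L$. There are at most $L^4$ pairs, so $\mu_j\ge L^{-5}\min\{\alpha^+,\alpha^-\}$. Therefore

$$\|v_j\|_{S_t}\le6L^{11/2}\mu_j. \tag{9}$$

If $u_j^t>0$, then $Y_t$ contains a point with $s_j^t\rho_j=-u_j^t$. It also contains a point with $s_j^t\rho_j\ge\sigma_j^t/L\ge u_j^t/\sqrt L$. Therefore

$$u_j^t\le L^{9/2}\mu_j. \tag{10}$$

Let $v$ be the gradient of the affine terms displayed in (7), that is, of all terms except the one containing $D_j^t$. Let $v':=2u_j^ta_j/(\mu_j\sigma_j^t)$, or $v':=0$ if $j=0$. By (5), $D_j^t(x)\le2|a_j^T(x-x^t)|$, so (i) follows from (9) and (10).

(ii) By (9) and (10), $\mu_j=0$ implies $v_j=0$ and $u_j^t=0$. Moreover,

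$$\sum_jw_jv_j=\sum_kM^{-1}B_k(g^t-g^{\tau_k})=g^t-\sum_kM^{-1}B_kg^{\tau_k}.$$

Averaging (7) therefore gives

$$G_t\bar\varphi_t(x)=(g^t)^T(x-x^t)+\sum_jw_j\frac{u_j^t}{\sigma_j^t}D_j^t(x). \tag{11}$$

Since $u_j^t\le\sigma_j^t$ and $D_j^t\ge0$, comparison with (2) proves (ii).

(iii) The linear term in (11) has mean zero under $p_t$. The standard deviation of $\rho_j$ under $p_t$ is at least $\sigma_j^t-\delta$. If $u_j^t>0$, Proposition 2.2(i) and Lemma 3.2(i) give

$$E_{p_t}D_j^t=E_{p_t}|\rho_j|-|\rho_j(x^t)|\ge\tfrac14(\sigma_j^t-\delta)-2|\rho_j(x^t)|\ge\tfrac18\sigma_j^t-\delta .$$

Multiply by $w_ju_j^t/\sigma_j^t$, which is at most $w_j$, and sum over $j$. □

Theorem 3.1(i) has two consequences that we will use:

$$\eta|\varphi_t|\le1/\delta\ \text{ on }\mathcal B,\qquad\log E_{p_t}e^{-\eta\varphi_t}\le-\eta E_{p_t}\varphi_t+C\eta^2L^{12}. \tag{12}$$

The first follows from $S_t\succeq\delta^2I$. For the second, write $\eta|\varphi_t|\le\eta L^6(|X|+|X'|)$, where $X$ and $X'$ are centered log-concave variables of variance at most 1 under $p_t$. Then use $e^{-z}\le1-z+z^2e^{|z|}$, the bound $\eta L^6\le1/4$, and the tail estimate of Proposition 2.2(i).

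## 4 Algorithm and Complexity Results

It remains to choose the iterations $\tau_k$ and matrices $B_k$ of low rank satisfying (6).

For $0\le k\le K$, divide $\{0,\dots,T-1\}$ into consecutive *$k$-blocks* of length $2^k$. An iteration $s$ is a *$k$-record* if $G_s<G_{s'}$ for all earlier $s'$ in the same $k$-block. In particular, the first iteration of a $k$-block is a $k$-record. At iteration $t$, let $\tau_k$ be the last $k$-record not exceeding $t$. Then $t=\tau_0\ge\tau_1\ge\dots\ge\tau_K$, and

$$G_s\ge G_{\tau_k}\qquad\text{for }\tau_k\le s\le t. \tag{13}$$

Given iterations $\tau$ and $\tau'$, take a spectral decomposition $S_\tau^{-1/2}S_{\tau'}S_\tau^{-1/2}=\sum_i\lambda_iz_iz_i^T$ and define

$$B(\tau,\tau'):=S_\tau^{1/2}\Big(\sum_{\lambda_i>1+1/L}\lambda_iz_iz_i^T\Big)S_\tau^{1/2}.$$

Then $B(\tau,\tau)=0$ and

$$0\preceq B(\tau,\tau')\preceq S_{\tau'}\preceq(1+1/L)S_\tau+B(\tau,\tau').$$

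We set

$$B_K:=S_{\tau_K},\qquad B_k:=B(\tau_{k+1},\tau_k)\quad(k<K). \tag{14}$$

Iterating the last inequality gives $S_t\preceq(1+1/L)^KM\preceq3M$. So (6) holds.

**Algorithm 4.1** Data: the hyperplanes $\Pi_j$; a level $\gamma$; $\varepsilon\in(0,1/2]$; the uniform density $p_0$ on $\mathcal B$.

Step 1 For $t=0,1,\dots,T-1$, do the following.

- Step 1.1 Perform the poll of Definition 3.1 and determine $G_t$.
- Step 1.2 Determine $\tau_0,\dots,\tau_K$, and evaluate $f$ at the midpoints of all pairs from $\mathcal Y$. If a value found in Step 1.1 or 1.2 is at most $\gamma+\varepsilon$, return the corresponding point and stop.
- Step 1.3 Form the matrices (14). Compute and store those vectors $B_kg^{\tau_k}$ that are not already stored.
- Step 1.4 Sample an index and form $\varphi_t$ by (7).
- Step 1.5 Let $p_{t+1}$ be the density proportional to $p_te^{-\eta\varphi_t}$.

Step 2 Report failure.

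Each $\varphi_t$ is convex, so each $p_t$ is log-concave.

Let $t^*$ be the first iteration at which the algorithm returns a point or the poll is not regular, with $t^*:=T$ if there is no such iteration. Theorem 3.1 applies at every $t<t^*$. Let $\mathcal F_t$ be the $\sigma$-field generated by all the draws up to and including poll $t$. Then $t^*$ is a stopping time, and $E[\varphi_t\mid\mathcal F_t]=\bar\varphi_t$ for $t<t^*$.

**Lemma 4.1** *$P(t^*=T)\le1/L$.*

*Proof* Let $q^*$ be the uniform density on $(1-\delta)x^*+\delta\mathcal B\subseteq\mathcal B$, and put $H_t:=\mathrm{KL}(q^*\|p_t)\ge0$. Then

$$H_0=n\log(1/\delta)\le nL,\qquad E_{q^*}f\le\gamma+2\delta .$$

For $t<t^*$ we have $f(x^t)-\gamma>L\delta$. Theorem 3.1(ii)–(iii) and Lemma 3.2(ii) then give

$$E_{p_t}\bar\varphi_t-E_{q^*}\bar\varphi_t\ge\frac{V_t/8+f(x^t)-\gamma-3\delta}{G_t}\ge\frac{f(x^t)-\gamma+2V_t}{16G_t}\ge\frac1{64\sqrt L}.$$

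Now $H_{t+1}-H_t=\eta E_{q^*}\varphi_t+\log E_{p_t}e^{-\eta\varphi_t}$. By (12), on the event $\{t<t^*\}$,

$$E[H_{t+1}-H_t\mid\mathcal F_t]\le-\frac\eta{64\sqrt L}+\frac{C\eta}L\le-L^{-14}.$$

Summing over $t$ gives $E\,t^*\le L^{14}H_0\le nL^{15}\le T/L$. Markov's inequality completes the proof. □

The next lemma is the estimate that keeps the cost of Step 1.3 small.

**Lemma 4.2** *Fix integers $\tau\ge0$ and $h\ge1$, and work on the event $\{\tau<t^*\}$. Let $t$ be a stopping time such that $\tau\le t\le\min\{\tau+h,t^*\}$ and $G_s\ge G_\tau$ for $\tau\le s<t$. Then*
$$E[\operatorname{rank}B(\tau,t)\mid\mathcal F_\tau]\le ChL^5 .$$

*Proof* The density $p_t$ is proportional to $p_\tau e^{-\Phi}$, where

$$\Phi:=\eta\sum_{s=\tau}^{t-1}\varphi_s .$$

The function $\Phi$ is convex, and $|\Phi|\le T/\delta\le e^L$ on $\mathcal B$ by (12). It depends on at most $h+1$ linear forms, namely its affine part and the sampled normals. Define $\psi$ and $\beta$ as in Lemma 2.1, with $p=p_\tau$.

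The rank of $B(\tau,t)$ is the number of positive eigenvalues of $S_t-(1+1/L)S_\tau$. This matrix is $\preceq\Sigma_t-(1+1/L)\Sigma_\tau$. So Lemma 2.1 gives

$$\operatorname{rank}B(\tau,t)\le CL^3(1+\beta L),$$

and it suffices to show that $E[\beta\mid\mathcal F_\tau]\le hL$.

By Jensen's inequality, $E_{p_s}\varphi_s\ge\varphi_s(x^s)=0$. Hence (12) gives

$$\psi(1)=\sum_{s=\tau}^{t-1}\log E_{p_s}e^{-\eta\varphi_s}\le h .$$

Lemma 2.2, applied for each outcome to $\Phi/2$ with $\kappa=L^{-2}$, gives

$$-\psi(\tfrac12)\le\tfrac12E_{q_\tau}\Phi+2(h+1)\log L .$$

For $\tau\le s<t$ we have $f(x^s)>\gamma$ and $G_s\ge G_\tau$. By Theorem 3.1(ii) and Lemma 3.2(iv),

$$E_{q_\tau}\bar\varphi_s\le\frac{E_{q_\tau}f-f(x^s)}{G_s}\le\frac{L^2G_\tau}{G_s}\le L^2 .$$

The density $q_\tau$ is $\mathcal F_\tau$-measurable, and $\{s<t\}\in\mathcal F_s$. Consequently $E[E_{q_\tau}\Phi\mid\mathcal F_\tau]\le h\eta L^2\le h$. Combining these estimates,

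$$E[\beta\mid\mathcal F_\tau]\le h+2(h+1)\log L\le hL. \qquad\square$$

**Lemma 4.3** *With probability at least $1/2$, Algorithm 4.1 returns a point within its first $nL^{25}$ evaluations.*

*Proof* We first bound the expected number of evaluations in the iterations $t<t^*$. Steps 1.1, 1.2 and 1.4 cost at most $CL^4$ per iteration.

By Lemma 3.2(iii), each $k$-block contains at most $L$ $k$-records before $t^*$. In particular, the vectors $B_Kg^{\tau_K}$ cost at most $2nL$ evaluations in total.

Fix $k<K$. The vector $B_kg^{\tau_k}$ is determined by the pair $(\tau_{k+1},\tau_k)$. It costs $2\operatorname{rank}B(\tau_{k+1},\tau_k)$ evaluations, and nothing if $\tau_{k+1}=\tau_k$. For a fixed $\tau$ and $1\le i\le2L$, let $t_i$ be the earliest of the following four times:

- the $i$th $k$-record after $\tau$;
- the first $s>\tau$ with $G_s<G_\tau$;
- $\tau+2^{k+1}$;
- $t^*$.

Each $t_i$ satisfies the hypotheses of Lemma 4.2 with $h=2^{k+1}$.

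Suppose that a pair $(\tau,\tau')$ with $\tau<\tau'$ is used at level $k$ before $t^*$. Then $\tau$ is a $(k+1)$-record, and $\tau'$ is a $k$-record in the same $(k+1)$-block. That block contains at most $2L$ $k$-records before $t^*$. By (13), $\tau'=t_i$ for some $i\le 2L$.

The event that $\tau<t^*$ and $\tau$ is a $(k+1)$-record belongs to $\mathcal F_\tau$. It occurs for at most $LT/2^{k+1}$ values of $\tau$. By Lemma 4.2, the expected cost of level $k$ is at most

$$\frac{LT}{2^{k+1}}\cdot2L\cdot C\,2^{k+1}L^5\le CTL^7 .$$

Summing over the levels, the expected number of evaluations before iteration $t^*$ is at most $CTL^8\le CnL^{24}$.

By (4) and Lemma 4.1, with probability at least $9/10-1/L$ we have $t^*<T$ and poll $t^*$ is regular. In that case the algorithm returns a point at iteration $t^*$, after at most $CL^4$ further evaluations. By Markov's inequality, the total exceeds $nL^{25}$ on this event with probability at most $C/L$. □

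We can now prove the main result.

**Theorem 4.1** *There is a randomized algorithm with the following property. Let $f$ have the form (1) and satisfy Assumptions 2.1 and 2.2. Given the hyperplanes, $\varepsilon\in(0,1/2]$ and an oracle for exact values of $f$, the algorithm makes at most*
$$Cn\log^{27}(nm/\varepsilon)$$
*evaluations. With probability at least $1-\varepsilon$, it returns a point $\hat x$ with $f(\hat x)\le f^*+\varepsilon$.*

*Proof* Start with $\hat x:=0$ and $\ell:=f(0)-1\le f^*$. While $f(\hat x)-\ell>4\varepsilon$, perform the following round. Set $\gamma:=(\ell+f(\hat x))/2$, and run Algorithm 4.1 independently $L$ times, interrupting each run after $nL^{25}$ evaluations. If some run returns a point, take it as the new $\hat x$. Otherwise set $\ell:=\gamma$.

Every returned point satisfies $f\le\gamma+\varepsilon$. Each round therefore multiplies $f(\hat x)-\ell$ by at most $3/4$, so there are at most $L$ rounds and at most $nL^{27}+1$ evaluations.

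The inequality $\ell\le f^*$ can be lost only in a round in which $\gamma>f^*$ and all $L$ runs fail. By Lemma 4.3, this ever happens with probability at most $L2^{-L}\le\varepsilon$. If it does not happen, then $f(\hat x)\le f^*+4\varepsilon$ at termination. It remains to replace $\varepsilon$ by $\varepsilon/4$. □

**Remark 4.1** Suppose that no three hyperplanes share an affine subspace of dimension $n-2$. By Proposition 2.1, the bound of Theorem 4.1 then holds for every convex 1-Lipschitz function that is affine on the cells of the arrangement and has a global minimizer in $\mathcal B$. For functions given in the form (1), no condition on the arrangement is needed.

## 5 Linear Constraints and a Lower Bound

Bound constraints and general linear constraints are proposed as extensions in [3]. They are covered by Theorem 4.1, provided that $f$ may be evaluated at infeasible points.

**Corollary 5.1** *Let $f$ satisfy Assumption 2.1 and be available on all of $\mathbb R^n$. Let $\Omega\subseteq\mathcal B$ be a polytope defined by $m'$ known inequalities and containing a known ball of radius $r>0$. For $\varepsilon\in(0,1/2]$, a point $\hat x\in\Omega$ with $f(\hat x)\le\min_\Omega f+\varepsilon$ can be found, with probability at least $1-\varepsilon$, using*
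$$O\Big(n\log^{27}\frac{n(m+m')}{r\varepsilon}\Big)$$
*evaluations.*

*Proof* Write the constraints as $\bar a_i^Tx\le\bar b_i$ with $\|\bar a_i\|=1$, and let $x^\circ$ be the center of the ball. Put

$$F(x):=f(x)+\frac2r\sum_i(\bar a_i^Tx-\bar b_i)^+ .$$

Given $x$, let $\nu:=\max_i(\bar a_i^Tx-\bar b_i)^+$ and

$$x':=x^\circ+\frac r{r+\nu}(x-x^\circ).$$

Every constraint has slack at least $r$ at $x^\circ$, so $x'\in\Omega$. Moreover, $\|x-x'\|=(\nu/r)\|x'-x^\circ\|\le2\nu/r$. Hence $f(x')\le F(x)$.

Since $F=f$ on $\Omega$, the global minimum of $F$ equals $\min_\Omega f$ and is attained in $\mathcal B$. After merging equal hyperplanes, $F/(1+2m'/r)$ has the form (1) and satisfies both assumptions. Apply Theorem 4.1 with accuracy $\varepsilon/(1+2m'/r)$, and map its output $x$ to $x'$. □

Finally, a standard Gaussian argument shows that the factor $n$ in Theorem 4.1 is necessary.

**Proposition 5.1** *For all sufficiently large $n$ there are $2n$ hyperplanes with the following property. Every randomized algorithm making at most $n/4$ evaluations has, on some $f$ satisfying Assumptions 2.1 and 2.2, an error greater than $1/(20n)$ with probability at least $1/2$.*

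*Proof* Let $r:=n^{-1/2}$, draw $z$ from $N(0,I)$, and set

$$f(x):=\frac{z^Tx}{4n^{3/2}}+\frac1{4n}\sum_{i=1}^n\big(|x_i-r|+|x_i+r|\big).$$

With probability tending to one, $\|z\|\le2\sqrt n$. In that case projection onto the cube $[-r,r]^n\subseteq\mathcal B$ does not increase $f$, and both assumptions hold. We may therefore suppose that the output $\hat x$ lies in the cube. Its error is then

$$\frac{r\|z\|_1+z^T\hat x}{4n^{3/2}} .$$

Each evaluation reveals one linear functional of $z$. Write $z=z'+z''$, where $z'$ is the projection onto the span of the evaluation points. By rotational invariance, $\|z'\|^2$ is stochastically dominated by a $\chi^2$ variable with $\lfloor n/4\rfloor$ degrees of freedom. Conditionally on the run of the algorithm, $z''^T\hat x$ is centered normal with variance at most 1.

Thus, with probability tending to one, $z^T\hat x\ge-0.55\sqrt n$ and $r\|z\|_1\ge0.76\sqrt n$. The error then exceeds $1/(20n)$. Averaging over $z$ gives the required $f$. □

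Adding hyperplanes of weight zero extends this bound to every $m\ge2n$.

## 6 Concluding Remarks

For problem (1), knowledge of the set of nondifferentiability does more than restore convergence. With $m\ge2n$ and $1/\varepsilon\ge20n$ both polynomial in $n$, the randomized evaluation complexity is $n$ up to logarithmic factors, and degeneracy does not affect it. The lower bounds of order $n^2/\log n$ in [9, 10] concern general convex functions. We have not proved such a bound for functions of the form (1) with unknown hyperplanes.

Three questions remain open. The first is whether Theorem 4.1 extends to all convex functions that are affine on the cells of an arbitrary known arrangement. This class includes the Lovász extensions of submodular functions, and our proof uses the additive structure (2) in an essential way. The second is whether comparisons of function values suffice, as they do in [3]. The third is whether the logarithmic factor and the work on the densities $p_t$ can be reduced enough to give a practical method.
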